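# On the Cost of Varying the Number of Gradient Steps in Nested Decentralized Gradient Methods

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study NEAR-DGD on $L$-smooth, strongly convex local functions with condition number $\kappa$. The steplength $\alpha\le 1/L$ is fixed, consensus is asymptotically exact, and each iteration takes between $1$ and $H\ge2$ gradient steps. Let $h=\alpha LH$, and let $\Gamma$ be the optimal value minus the mean of the local optimal values. If the number of gradient steps is constant or monotone, the limiting objective error is at most $h\Gamma$. We show that no bound independent of $\kappa$ holds when this number varies. For every steplength, and already on quadratic problems, the worst-case limit superior of the objective error, divided by $\Gamma$, grows as a power of $\kappa$. For $h\le1$, our upper and lower bounds show that the exponent is $\exp(-\Theta(1/h))$ for quadratic functions and $\Theta(h^2)$ for general functions. The examples have dimension $O(\log\kappa)$.

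**Index Terms**—Distributed Optimization, Local Gradient Steps, Lower Bounds, Last-Iterate Convergence.

## I. Introduction

Consider $n\ge2$ agents in a connected network who cooperate to solve
$$\min_{x\in\mathbb R^p}\ \bar f(x)=\frac1n\sum_{i=1}^n f_i(x),\tag{1.1}$$
where $f_i$ is $L$-smooth, $\mu$-strongly convex and known only to agent $i$. Write $x^\star$ for the solution and $\kappa=L/\mu$. The NEAR-DGD method [2] alternates local gradient steps with consensus steps.

Berahas, Bollapragada and Wei [1] allow $t_g(k)$ gradient steps and $t_c(k)$ consensus steps at iteration $k$. For constant counts, they prove convergence to a neighborhood of $x^\star$, and they note that their preparatory lemmas extend to varying counts. They also prove exact convergence when $t_c(k)=k$ and $t_g(k)$ decreases to $1$. One might expect a schedule that moves between $1$ and $H$ to be about as accurate as the worst constant schedule in that range. We show that this fails for the objective value, and we measure the failure.

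Four lines of work are related to ours.

1. **Constant numbers of local steps.** The bias of the limit point is studied in [4], [5], and its exact worst case on quadratics is found in [6]. The lower bounds for Local SGD in [7], [8] also keep the number of local steps fixed.
2. **Varying numbers of local steps.** The upper bounds in [9]–[12] allow irregular communication. They control averaged iterates or distances, or use decreasing steplengths. Converting a distance bound into an objective bound at the current iterate loses a factor $\kappa$ (see Lemma 3.3).
3. **Last iterates.** Our general upper bound adapts the moving comparison point of Zamani and Glineur [13]. Attia et al. [14] used that technique to obtain upper bounds for SGD whose exponent depends on the steplength.
4. **Triangular truncation.** Our quadratic results rest on the logarithmic growth of the triangular projection [15]. Related effects underlie known counterexamples for square roots of operators [16] and for non-autonomous parabolic equations [17].

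Following [3], we measure heterogeneity by
$$\Gamma=F(x^\star),\qquad\text{where}\quad F(x)=\frac1n\sum_{i=1}^n\big(f_i(x)-\min f_i\big).$$
The objective error at $x$ is $F(x)-\Gamma$. Assume that $\alpha\le1/L$ is fixed, consensus is asymptotically exact, and $1\le t_g(k)\le H$ with $H\ge2$. Put $h=\alpha LH$.

For a constant or monotone schedule, $F/\Gamma$ tends to at most $1+h$. Our main result is that on quadratic problems, the test class of [1], the worst case of $\limsup F/\Gamma$ over all schedules lies between
$$\tfrac14\,\kappa^{\exp(-C/h)}\quad\text{and}\quad C\,\kappa^{\exp(-c/h)}\qquad(h\le1),$$
with absolute constants $c,C>0$. The exponent remains positive for every $h>1$. In particular, switching between one and two gradient steps can be polynomially worse than using either count throughout, on the same problem.

For general functions the exponent is $\Theta(h^2)$ when $h\le1$, and it tends to $1$ as $h\to\infty$. These are worst-case results in which the dimension grows with $\kappa$. The constants in the upper and lower exponents do not match.

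Section II describes the method. Section III proves the upper bounds, Section IV constructs the examples, and Section V concludes.

## II. The NEAR-DGD Method with a Varying Number of Gradient Steps

Let $\mathbf W$ be a symmetric, doubly stochastic consensus matrix whose second largest eigenvalue in magnitude is $\beta<1$. Let $T_ix=x-\alpha\nabla f_i(x)$. The method acts on $\mathbf x=(x_1,\dots,x_n)$ through two operators:

- the consensus operator $\mathcal W[\mathbf x]=(\mathbf W\otimes I_p)\mathbf x$;
- the gradient operator $\mathcal T[\mathbf x]=(T_1x_1,\dots,T_nx_n)$.

Its iterates are
$$\mathbf x_{k+1}=\mathcal W^{t_c(k)}\big[\mathcal T^{t_g(k)}[\mathbf x_k]\big],\tag{2.1}$$
and $\bar x_k$ denotes the mean of the local iterates $x_{i,k}$. With exact averaging, the method becomes local gradient descent:
$$x_{k+1}=S_{t_g(k)}x_k,\qquad S_t=\frac1n\sum_{i=1}^nT_i^t.\tag{2.2}$$

We call a schedule $t_g$ *rich* if every finite word in $\{1,H\}$ occurs in it infinitely often. Choosing $t_g(k)\in\{1,H\}$ by fair coin tosses gives a rich schedule almost surely. Our lower bounds hold for every rich schedule. Table I summarizes the results.

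**Table I.** Worst case of $\limsup_kF(\bar x_k)/\Gamma$ under Assumptions 3.1 and 3.2, for $h\le1$.

| Schedule $t_g$ | Functions | Lower bound | Upper bound | Reference |
|---|---|---|---|---|
| constant or monotone | general | $1$ | $1+h$ | Cor. 3.5 |
| arbitrary | quadratic | $\frac14\kappa^{\exp(-C/h)}$ | $C\kappa^{\exp(-c/h)}$ | Thms. 4.2, 3.8 |
| arbitrary | general | $c\,\kappa^{ch^2}$ | $12\,\kappa^{4h^2}$ | Thms. 4.4, 3.6 |

## III. Convergence Analysis

The following assumptions hold throughout.

**Assumption 3.1.** Every $f_i$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient, and $0<\alpha\le1/L$.

**Assumption 3.2.** We have $1\le t_g(k)\le H$, where $H\ge2$, and $\beta^{t_c(k)}\to0$.

Assumption 3.2 covers both $t_c(k)=k$ and the federated case $\beta=0$.

Fix $n$, $\mathbf W$, $\alpha L$ and $H$. Let $\mathcal A(\kappa)$ be the supremum of $\limsup_kF(\bar x_k)/\Gamma$ over all dimensions, problems with $\Gamma>0$, initial points and schedules. Let $\mathcal A_q(\kappa)$ be the same supremum over quadratic $f_i$. Both are at least $1$.

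By rescaling, we take $L=1$ in all proofs, so that $\mu=1/\kappa$ and $h=\alpha H$. The letters $c,C,C_0,\dots$ and the constants in $O(\cdot)$ are positive and absolute. In this section we also normalize $\min f_i=0$, so that $\|\nabla f_i\|^2\le2f_i$.

### A. General functions

**Lemma 3.3 (Reduction to exact averaging).** Let $x_k$ follow (2.2) from any initial point. Then $x_{i,k}-x_k\to0$ for every $i$, and
$$\limsup_k\|x_k-x^\star\|^2\le2\Gamma/\mu.$$
In particular, $\mathcal A(\kappa)\le1+\kappa$.

*Proof.* Strong convexity and $f_i(T_ix)\le f_i(x)-\frac\alpha2\|\nabla f_i(x)\|^2$ give
$$\|T_ix-z\|^2\le(1-\alpha\mu)\|x-z\|^2+2\alpha\big(f_i(z)-f_i(T_ix)\big).\tag{3.1}$$
Let $V=\frac1n\sum_i\|x_i-x^\star\|^2$. A gradient step takes $V$ to at most $(1-\alpha\mu)V+2\alpha\Gamma$, and a consensus step does not increase it. Hence all iterates are bounded and $\limsup V\le2\Gamma/\mu$.

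Since $\beta^{t_c(k)}\to0$, we get $x_{i,k}-\bar x_k\to0$, and so $\bar x_{k+1}=S_{t_g(k)}\bar x_k+o(1)$. Every $S_t$ is a $(1-\alpha\mu)$-contraction, so $\bar x_k-x_k\to0$. The last claim follows from $F(x)\le\Gamma+\frac12\|x-x^\star\|^2$. ∎

From now on we work with (2.2). Define
$$\gamma=\min\Big\{4h^2,\ \frac h{1+h}\Big\}.$$

**Lemma 3.4 (Progress in one iteration).** Let $t\le H$, $\eta=\alpha t$ and $x^+=S_tx$. For every $z$,
$$\|x^+-z\|^2\le\|x-z\|^2+2\eta\big(F(z)-(1-\gamma)F(x^+)\big).\tag{3.2}$$

*Proof.* Put $x_i^l=T_i^lx$. Summing (3.1), and using that $f_i(x_i^l)$ is nonincreasing in $l$, we obtain
$$\|x^+-z\|^2+\frac1n\sum_i\Big(\|x_i^t-x^+\|^2+2\eta f_i(x_i^t)\Big)\le\|x-z\|^2+2\eta F(z).$$
By smoothness and the Cauchy–Schwarz inequality,
$$f_i(x^+)\le\Big(\sqrt{f_i(x_i^t)}+\tfrac1{\sqrt2}\|x_i^t-x^+\|\Big)^2\le\frac{1+\eta}{2\eta}\Big(2\eta f_i(x_i^t)+\|x_i^t-x^+\|^2\Big).$$
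This proves (3.2) with $h/(1+h)$ in place of $\gamma$, which settles the case $h>1/4$.

For $h\le1/4$ we use an inexact linear model, in the manner of [18]. Let $\ell\le F$ be the mean of the tangent planes of $f_i$ at $x_i^l$, over all $i$ and $l<t$. Then $x^+=x-\eta\nabla\ell$, so
$$\|x^+-z\|^2=\|x-z\|^2+2\eta\big(\ell(z)-\ell(x^+)\big)-\|x^+-x\|^2.$$
Since $T_i$ is nonexpansive,
$$\|x_i^l-x\|\le h\|\nabla f_i(x)\|\le h\sqrt{2f_i(x^+)}+h\|x^+-x\|.$$
Smoothness therefore gives
$$F(x^+)\le\ell(x^+)+(1+h)^2\|x^+-x\|^2+2h^2F(x^+).$$
As $2\eta(1+h)^2\le1$, (3.2) also holds with $2h^2$ in place of $\gamma$. ∎

**Corollary 3.5 (Monotone schedules).** If $t_g$ is constant or monotone, then $\lim_kF(\bar x_k)\le\Gamma/(1-\gamma)\le(1+h)\Gamma$.

*Proof.* The schedule is eventually equal to some $t$, so the iterates converge to the fixed point of $S_t$. Apply (3.2) at that point with $z=x^\star$. ∎

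**Theorem 3.6 (Upper bound for general functions).** $\mathcal A(\kappa)\le12\kappa^\gamma$.

*Proof.* Let $F_\tau(x)=\min_z\{F(z)+\|x-z\|^2/(2\tau)\}$. Given $\tau'>0$, put $\tau=\tau'+\eta$ and $\theta=\tau'+(1-\gamma)\eta$. Test $F_{\tau'}(x^+)$ at the point $(\tau'z+(1-\gamma)\eta x^+)/\theta$. By convexity, $\tau'\le\theta$ and (3.2),
$$\theta F_{\tau'}(x^+)\le\tau'F(z)+(1-\gamma)\eta F(x^+)+\tfrac12\|x^+-z\|^2\le\tau F(z)+\tfrac12\|x-z\|^2.$$
Minimize over $z$. Since $\theta=(1-\gamma)\tau+\gamma\tau'\ge\tau^{1-\gamma}(\tau')^\gamma$, we get
$$(\tau')^\gamma F_{\tau'}(x^+)\le\tau^\gamma F_\tau(x).\tag{3.3}$$

Smoothness gives $F(x)\le2F(z)+\|x-z\|^2$, that is, $F\le2F_1$. For large $k$, choose $k'$ such that $s=\alpha\sum_{k'\le l<k}t_g(l)$ lies in $[\kappa,\kappa+h]$. Iterating (3.3) gives
$$F(x_k)\le2(1+s)^\gamma\Big(\Gamma+\frac{\|x_{k'}-x^\star\|^2}{2s}\Big).$$
By Lemma 3.3, $\mathcal A(\kappa)\le4(1+\kappa+h)^\gamma$, which suffices if $h\le\kappa$. If $h>\kappa$, then $\kappa^{1-\gamma}=\kappa^{1/(1+h)}\le2$, and the bound $1+\kappa$ suffices. ∎

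### B. Quadratic functions

On a quadratic problem, the schedule changes only the scalar coefficients of fixed matrices. The next lemma shows that such a perturbation, of size $\varepsilon$, is harmless over $\exp(c/\varepsilon)$ dyadic time scales.

**Lemma 3.7 (Bounded growth over many scales).** There is a constant $C_0$ with the following property. Let $K\succeq0$, and let $E(s)=\sum_\nu\sigma_\nu(s)M_\nu$, where the $\sigma_\nu$ are measurable scalar functions and $\sum_\nu\|\sigma_\nu\|_\infty\|M_\nu\|\le\varepsilon$. Let $y$ solve $\dot y=-K(I+E)y$ on an interval of length $T$, starting from $y^0$. If $m\ge2$ is an integer and $C_0\varepsilon\log m\le1/2$, then the mean of $\|y\|^2$ over the final subinterval of length $2^{-m}T$ is at most $36\|y^0\|^2$.

*Proof.* Rescale time so that $T=2^m$, and let $s$ denote the time remaining. Functions are extended by zero beyond $T$. Then
$$y(s)=e^{-(T-s)K}y^0-\mathcal M[Ey](s),\qquad \mathcal M[z](s)=\int_s^\infty Ke^{-(r-s)K}z(r)\,dr.\tag{3.4}$$

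Put $I_0=[0,1)$ and $I_i=[2^{i-1},2^i)$ for $i\ge1$. For a scalar or vector function $z$ on $[0,T]$, let $\|z\|_X$ be the largest of its root mean squares on $I_0,\dots,I_m$. For vector functions, define
$$\|z\|_*=\inf\Big\{\sum_a\|\psi_a\|_X\|v_a\|+m\|z'\|_X:\ z=\sum_a\psi_av_a+z'\Big\},$$
where the sums are finite, the $\psi_a$ are scalar functions, and the $v_a$ are constant vectors. This is a norm, and
$$\|z\|_X\le\|z\|_*\le m\|z\|_X,\qquad\|Ez\|_*\le\varepsilon\|z\|_*.$$
Steps 1–3 prove that
$$\|\mathcal Mz\|_*\le C_0\log m\,\|z\|_*.\tag{3.5}$$

*Step 1: triangular sums.* Suppose that $\|\sum_{j\le J}\epsilon_j\psi_j\|_X\le a$ and $\|\sum_{j\le J}\epsilon_jv_j\|\le b$ whenever all $|\epsilon_j|\le1$. Then
$$\Big\|\sum_{1\le l\le j\le J}\psi_lv_j\Big\|_*\le(2+\log_2J)\,ab.\tag{3.6}$$
This is the classical dyadic argument (cf. [15]). Repeated bisection splits $\{l\le j\}$ into $1+\lceil\log_2J\rceil$ families of rectangles $U\times V$. Within one family, the sets $U$ are disjoint and so are the sets $V$. Give each rectangle an independent random sign $\epsilon$. The contribution of the family is the expectation of $\big(\sum\epsilon\sum_{l\in U}\psi_l\big)\big(\sum\epsilon\sum_{j\in V}v_j\big)$, so its norm is at most $ab$.

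*Step 2: splitting the operator.* Write $\mathcal M=\mathcal R+\mathcal Z$, where for $s\in I_i$
$$\mathcal Rz(s)=\int_s^{2^{i+1}}Ke^{-(r-s)K}z(r)\,dr+\int_{2^{i+1}}^\infty K\big(e^{-(r-s)K}-e^{-rK}\big)z(r)\,dr,$$
$$\mathcal Zz(s)=\sum_{j=i+2}^mw_j,\qquad w_j=\int_{I_j}Ke^{-rK}z(r)\,dr.$$
Let $\mathcal R_\lambda$ be the scalar version of $\mathcal R$ with $K=\lambda$, so that $\mathcal R_0=0$. For $0=\lambda_0<\lambda_1<\cdots$ and $|\epsilon_j|\le1$, we claim that
$$\|\mathcal Rz\|_X\le6\|z\|_X,\qquad\Big\|\sum_j\epsilon_j(\mathcal R_{\lambda_j}-\mathcal R_{\lambda_{j-1}})\psi\Big\|_X\le6\|\psi\|_X.\tag{3.7}$$

On $I_i$, the first integral is a convolution applied to the restriction of the input to $I_i\cup I_{i+1}$, a set of length at most $3|I_i|$. Its Fourier multiplier $\lambda/(\lambda-\mathrm i\omega)$ vanishes at $\lambda=0$ and has total variation $\pi/2$ in $\lambda$. By Plancherel's theorem, it contributes at most $\sqrt3\,\pi/2<3$ to either bound.

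The kernel of the second integral is $\int_{r-s}^r\lambda^2e^{-u\lambda}du$. It vanishes at $\lambda=0$, and its total variation in $\lambda$ is at most $8e^{-2}\int_{r-s}^ru^{-2}du\le3s/r^2$. It therefore contributes at most $3\cdot2^i\sum_{j\ge i+2}2^{1-j}=3$. This proves (3.7).

*Step 3: proof of (3.5).* For any input $z'$ we have $\|w_j\|\le\|z'\|_X$, since $\|Ke^{-rK}\|\le1/(er)$. Also $\mathcal Zz'=\sum_j\mathbf 1_{[0,2^{j-2})}w_j$. Together with (3.7), this gives $\|\mathcal Mz'\|_*\le7m\|z'\|_X$.

It remains to treat $z=\psi v$ with $\|\psi\|_X=\|v\|=1$. In this case
$$\Big\|\sum_j\epsilon_jw_j\Big\|\le\sup_{\lambda\ge0}\sum_j\lambda2^{j-1}e^{-\lambda2^{j-1}}\le2.$$
Applying (3.6) to the indicators of the $I_i$ gives $\|\mathcal Zz\|_*=O(\log m)$.

For $\mathcal Rz$, set $\lambda_0=0$. Let $\lambda_j$ be the smallest eigenvalue of $K$ above $\lambda_{j-1}$ for which $\psi_j=(\mathcal R_{\lambda_j}-\mathcal R_{\lambda_{j-1}})\psi$ satisfies $\|\psi_j\|_X>1/m$. Suppose the selection stops at $\lambda_J$. Averaging (3.7) over signs on each $I_i$ gives $\sum_j\|\psi_j\|_X^2\le36(m+1)$. Hence $J\le36(m+1)m^2$.

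Let $v_j$ be the spectral component of $v$ in $[\lambda_j,\lambda_{j+1})$, with $\lambda_{J+1}=\infty$. By orthogonality of the eigenspaces,
$$\Big\|\mathcal Rz-\sum_{1\le l\le j\le J}\psi_lv_j\Big\|_X\le\frac1m.$$
Now (3.6) and (3.7) give $\|\mathcal Rz\|_*=O(\log m)$, and (3.5) follows.

*Step 4: conclusion.* The first term of (3.4) equals
$$e^{-TK}y^0+\int_0^T\mathbf 1_{(r,T]}(s)\,Ke^{-(T-r)K}y^0\,dr.$$
Since $\|\mathbf 1_{(r,T]}\|_X\le\sqrt{2(T-r)/T}$, its $*$-norm is at most $(1+2\sqrt2/e)\|y^0\|\le3\|y^0\|$. Thus $\|y\|_*\le3\|y^0\|+\frac12\|y\|_*$, and so $\|y\|_X\le6\|y^0\|$. The claim is this bound on $I_0$. ∎

**Theorem 3.8 (Upper bound for quadratic functions).** If $h\le1$, then $\mathcal A_q(\kappa)\le C\kappa^{\exp(-c/h)}$.

*Proof.* Theorem 3.6 gives the bound $12\kappa^{1/2}$ for $h\le1$. By decreasing $c$, we may therefore assume that $h$ is below a small absolute constant.

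Write $f_i(x)=\frac12\|A_i^{1/2}(x-u_i)\|^2$. Let $y$ stack the vectors $n^{-1/2}A_i^{1/2}(x-u_i)$, so that $F=\frac12\|y\|^2$. Let $D$ be the linear part of $x\mapsto y$, and put $K=DD^T$ and $\mathbf A=\operatorname{diag}(A_1,\dots,A_n)$. Both matrices have norm at most $1$. One iteration is
$$y^+=(I-\alpha tKP_t)y,\qquad P_t=\frac1t\sum_{l<t}(I-\alpha\mathbf A)^l=\sum_{j\ge0}\frac1t\binom t{j+1}(-\alpha\mathbf A)^j.$$
The coefficient of $\mathbf A^j$ has modulus at most $h^j$. Taking a logarithm,
$$I-\alpha tKP_t=e^{-\alpha tK(I+E_t)},\qquad I+E_t=P_t\sum_{l\ge0}\frac{(\alpha tKP_t)^l}{l+1}.$$
Expand $E_t$ in products of $\mathbf A$ and $K$. The moduli of the coefficients, each maximized over $t\le H$, sum to at most $(1-2h)^{-1}-1\le4h$.

The iterates are therefore samples of a curve of the type in Lemma 3.7, with $\varepsilon=4h$ and $\|\dot y\|\le2\|y\|$. Take $m=\lfloor\exp(1/(8C_0h))\rfloor$.

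Fix a large $k$. Let $a(\tau)$ be the mean of $\|y\|^2$ over the $\tau$ time units before iteration $k$. Within iteration $l$, we have $\|y\|^2=O(F(x_{l+1}))$. Summing (3.2) with $z=x^\star$ and using Lemma 3.3 gives $a(\kappa)=O(\Gamma)$.

For any $\tau\le\kappa$, there is $T\in[\tau/2,\tau]$ such that $\|y\|^2\le2a(\tau)$ at $T$ time units before iteration $k$. Lemma 3.7 then gives $a(2^{-m}T)\le72\,a(\tau)$. Starting from $\tau=\kappa$, at most $\lceil(\log_2\kappa)/m\rceil$ repetitions lead to some $\tau\le1$, for which $F(x_k)=O(a(\tau))$. Thus $F(x_k)=O(\kappa^{7/m}\Gamma)$, and $7/m\le\exp(-c/h)$. ∎

## IV. Worst-Case Examples

Both examples use the same mechanism. Part of each local gradient decays by the factor $q=1-\alpha/4$ at each local step, and averaging restores it. An iteration with $H$ steps therefore gives this part the relative weight
$$\rho=\frac1H\sum_{l<H}q^l$$
instead of $1$. We alternate between the two weightings in stages of rapidly decreasing length, so that no stage has time to undo the earlier ones.

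Put $\underline h=\min\{h,1\}$ and $\bar h=\max\{h,1\}$. Concavity of $l\mapsto1-q^l$ gives $1-\rho\ge\frac12(1-q^{H-1})\ge\frac12(1-e^{-h/8})$. Together with $q^H\le\rho\le1/(H(1-q))$, this yields
$$1-\rho\ge\underline h/18,\qquad1-h/4\le\rho\le4/h.\tag{4.1}$$
In this section the $f_i$ are nonnegative, but their minima need not be zero.

**Lemma 4.1 (Repeating an excursion).** Suppose that a finite composition of $S_1$ and $S_H$ maps $x^\star$ to $x'$, where $\bar f(x')\ge R\bar f(x^\star)>0$ and $R>1$. Then $\Gamma>0$, and $\limsup_kF(\bar x_k)\ge R\Gamma$ for every rich schedule and every initial point. For each $R'<R$, some periodic schedule gives $\limsup_kF(\bar x_k)\ge R'\Gamma$.

*Proof.* If $\Gamma=0$, then every $S_t$ fixes $x^\star$, contrary to the hypothesis. Since $\bar f-F$ is a nonnegative constant, $F(x')\ge R\Gamma$.

By Lemma 3.3, the iterates eventually lie in a ball that does not depend on the schedule. The map $S_1$ is a contraction that fixes $x^\star$. Hence a long run of ones, followed by the given word, ends as close to $x'$ as we wish. ∎

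### A. Quadratic functions

**Theorem 4.2 (Lower bound for quadratic functions).** For all $n\ge2$, $H\ge2$, $0<\alpha\le1/L$ and $\kappa\ge1$,
$$\mathcal A_q(\kappa)\ge\tfrac14\,(\kappa/\bar h)^{\exp(-C/\underline h)}.$$

*Proof.* *Step 1: a nearly orthogonal triangular matrix with a nearly singular submatrix.* Put
$$\epsilon=(1-\rho)/72,\qquad r=\lceil e^{4/\epsilon}\rceil,\qquad a(z)=\exp(\epsilon\arctan z).$$
On the unit disk $|\operatorname{Re}\arctan z|<\pi/4$, so $|a|^{\pm1}\le e^\epsilon$. Let $G_0$ be the $2r\times2r$ lower triangular Toeplitz matrix of the Taylor coefficients of $a$. The norm of such a matrix is at most the supremum of its symbol, and $G_0^{-1}$ has symbol $1/a$. Hence $\|G_0^{\pm1}\|\le e^\epsilon$.

Let $U$ be the submatrix of $G_0$ on the odd rows and columns. It is the $r\times r$ lower triangular Toeplitz matrix with symbol $\tilde a$, where $\tilde a(z^2)=\cosh(\epsilon\arctan z)$. This symbol vanishes at
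$$z_0=-\tanh^2\big(\pi/(2\epsilon)\big),\qquad|z_0|\le1-e^{-\pi/\epsilon}.$$
The transpose of the corresponding infinite matrix therefore annihilates $(z_0^l)_{l\ge0}$. Truncating this vector shows that the least singular value $\sigma_0$ of $U$ satisfies
$$\sigma_0\le\frac{2|z_0|^r}{\sqrt{1-|z_0|^{2r}}}\le\frac\epsilon3.$$
Also $\sigma_0\ge2^{-r}$, because $\det U=1$ and $\|U\|\le2$. Choose unit vectors $\xi,\zeta$ with $U\xi=\sigma_0\zeta$.

Fix $J\ge1$ and put $m=2rJ$. Index $\mathbb R^{m+1}$ by $0,\dots,m$, and split $1,\dots,m$ into $J$ consecutive blocks of length $2r$. Let $\xi_l,\zeta_l$ be copies of $\xi,\zeta$ on the odd coordinates of block $l$, and let $\xi_0=(1,0,\dots,0)$. Define
$$G=\operatorname{diag}(1,G_0,\dots,G_0)-3\sigma_0\sum_{l=1}^J\zeta_l\xi_{l-1}^T,\qquad P=e^{-6\epsilon}G^TG.$$
The matrix $G$ is lower triangular, with singular values in $[e^{-3\epsilon},e^{3\epsilon}]$. Thus $0\preceq I-P\preceq\frac{1-\rho}6I$.

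*Step 2: the local functions.* Choose $\chi_i\in\{-1,0,1\}$ with sum zero and at most one $\chi_i$ equal to zero. Put $\nu=\frac1n\sum_i\chi_i^2\ge\frac23$ and
$$B=\Big(\frac{I-P}{\nu(1-\rho)}\Big)^{1/2},\qquad\text{so that }\|B\|\le\tfrac12.$$
Let $\delta=C_1^{-r}$ for a large constant $C_1$. Put $\lambda_0=0$, $\lambda_j=\delta^{2(m-j)+1}/\bar h$ for $j\ge1$, and $K=\operatorname{diag}(\lambda_0,\dots,\lambda_m)$. For $x=(w,u)\in\mathbb R^{m+1}\times\mathbb R^m$, define
$$y=(1,\sqrt{\lambda_1}u_1,\dots,\sqrt{\lambda_m}u_m),\qquad v=(w/2,\,y),$$
$$f_i(x)=\tfrac12v^TM_iv,\qquad M_i=\begin{pmatrix}I&\chi_iB\\ \chi_iB&I\end{pmatrix}.$$
The Hessians lie between $\frac{\lambda_1}2I$ and $I$, so Assumption 3.1 holds if $\kappa\ge\bar h\delta^{-2m}$. Moreover $\bar f=\frac18\|w\|^2+\frac12\|y\|^2$. Hence $x^\star=0$ and $\bar f(x^\star)=\frac12$.

A gradient step is $v\mapsto(I-\alpha\mathcal DM_i)v$, where $\mathcal D=\operatorname{diag}(I/4,K)$. By the symmetry of the signs, $S_t$ preserves $w=0$. On that subspace it acts as
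$$y^+=(I-\alpha tK\tilde P_t)y,\tag{4.2}$$
where $\tilde P_t$ is the lower right block of the symmetric matrix
$$\frac1{nt}\sum_i\sum_{l<t}M_i^{1/2}\big(I-\alpha M_i^{1/2}\mathcal DM_i^{1/2}\big)^lM_i^{1/2}.$$
In particular $\tilde P_1=I$.

If $K$ were zero, $l$ local steps would take $(0,y)$ to $(-(1-q^l)\chi_iBy,\ y)$. Then $\tilde P_H$ would equal $I-\nu(1-\rho)B^2=P$. Telescoping the difference of the powers, which are powers of contractions, gives
$$\|\tilde P_H-P\|\le\tfrac94h\|K\|\le3\delta.$$

*Step 3: one stage.* Start at $x^\star$, where $y=y^0=\xi_0$. Stage $j=1,\dots,m$ uses $t=H$ if $j$ is odd and $t=1$ if $j$ is even. It lasts $N_j=\lceil1/(\alpha t\delta\lambda_j)\rceil$ iterations and ends at $y^j$. Its duration $\tau_j=\alpha tN_j$ satisfies $1\le\delta\lambda_j\tau_j\le2$.

We have $\frac12I\preceq\tilde P_t\preceq2I$. Conjugation by $\tilde P_t^{1/2}$ turns the matrix in (4.2) into a symmetric matrix with spectrum in $[0,1]$. Hence $\|y\|\le2\|y^{j-1}\|$ throughout the stage. Since $s(1-s)^N\le1/N$ on $[0,1]$, we also have $\|K\tilde P_ty^j\|\le2\|y^{j-1}\|/\tau_j$. Writing subscripts for restrictions to sets of coordinates, we obtain
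$$\|(y^j-y^{j-1})_{<j}\|\le4\lambda_{j-1}\tau_j\|y^{j-1}\|\le8\delta\|y^{j-1}\|\tag{4.3}$$
and $\|(\tilde P_ty^j)_{\ge j}\|\le2\delta\|y^{j-1}\|$.

Let $G^{(j)}=G$ for odd $j$ and $G^{(j)}=I$ for even $j$. By triangularity, $(G^TGy)_{\ge j}=(G_{\ge j,\ge j})^T(Gy)_{\ge j}$. The inverse of $G_{\ge j,\ge j}$ is a block of $G^{-1}$. Therefore
$$\|(G^{(j)}y^j)_{\ge j}\|\le10\,\delta\|y^{j-1}\|.\tag{4.4}$$

*Step 4: one block.* Let $y$ and $y'$ be the states before and after the $2r$ stages of block $l$. All states in between have norm at most $4^r\|y\|$. Put $\Delta=r4^r\delta\|y\|$. Then (4.3) and (4.4) give three facts.

- The coordinates before the block change by $O(\Delta)$ in norm.
- The coordinates of $y'$ after the block have norm $O(\Delta)$, because the last stage is even.
- For each $j$ in the block, $(G^{(j)}y')_j=O(\Delta)$. Indeed, this entry depends only on the coordinates $\le j$, which change by $O(\Delta)$ after stage $j$.

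The third fact says that each even coordinate of the block is $O(\Delta)$, and that the odd coordinates satisfy
$$\big\|Uy'_{\rm odd}-3\sigma_0\langle\xi_{l-1},y\rangle\zeta\big\|=O(\sqrt r\,\Delta).$$
Let $y_-$ be the part of $y$ before the block. Since $\|U^{-1}\|\le2^r$, we conclude that
$$y'=y_-+3\langle\xi_{l-1},y\rangle\xi_l+e,\qquad\|e\|=O(r^{3/2}8^r\delta)\|y\|\le\tfrac1{10}\|y\|,$$
provided that $C_1$ is large enough.

*Step 5: growth.* Suppose that $\|y\|\le2\theta$, where $\theta=\langle\xi_{l-1},y\rangle$. This holds for $l=1$ with $\theta=1$. Then $\langle\xi_l,y'\rangle\ge2.8\,\theta$ and $\|y'\|\le5.2\,\theta$, so the same condition holds for the next block. By induction, $\|y^m\|\ge2^J$.

Lemma 4.1 now gives $\mathcal A_q(\kappa)\ge4^J$ whenever $\kappa\ge\bar hC_1^{4r^2J}$. Take the largest such $J$; if there is none, use $\mathcal A_q\ge1$. This proves the bound with exponent $\log4/(4r^2\log C_1)$, which is at least $\exp(-C/\underline h)$ by (4.1). ∎

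On this same problem, every constant schedule $t\le H$ has limiting objective error at most $h\Gamma$, by Corollary 3.5. The growth in $\kappa$ is due to the changes of $t_g$.

### B. General functions

For general functions we can prescribe the path. Put $\rho_j=\rho$ for odd $j$ and $\rho_j=1$ for even $j$. Let $d=1-\rho^{1/3}$ and $\omega=1/400$. By (4.1), $d\ge\underline h/54$.

**Lemma 4.3 (A path along a simplex).** There is a number $g$ with
$$\max\{1+d^2,\ 1/(4\sqrt\rho)\}\le g\le2/\sqrt\rho$$
such that the following holds for every even $m\ge2$. There are points $v_0=0,v_1,\dots,v_m\in\mathbb R^m$ with edges $e_j=v_j-v_{j-1}$ of length $\omega^j$, an affine function $b$, and a closed convex function $\psi:\mathbb R^m\to[0,\infty]$, with two properties.

1. We have $b(0)=1$, $b(v_m)=g^{m/2}$, $\psi(0)\le1$ and $-2\nabla b\in\partial\psi(0)$. Moreover $\|\nabla b\|\le3\Omega$, where $\Omega=g^{m/2}\omega^{-m}$.
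2. For each $u\in[v_{j-1},v_j]$, we have $0<b(u)\le2g^{(j+1)/2}$, and there is $s(u)\in[\frac12d^2g^{j-1},\,3g^j]$ such that
$$\xi(u):=-2\rho_jb(u)\nabla b-s(u)\,\omega^{-2j}e_j\in\partial\psi(u).$$

*Proof.* *Parameters.* Let $\nu>1$ solve $2\rho\nu(\nu-1)=2d-\frac32d^2$, and put $g=\nu/(1+d)$. At $\nu=(1+d)(1+d^2)\le1/(1-d)$, the left side would be at most $2d(1-d)$. Hence $g\ge1+d^2$. Also $g\le\nu\le1+\rho^{-1/2}\le2/\sqrt\rho$. If $d\ge1/3$, then $2\rho\nu^2\ge\frac12$, and so $g\ge1/(4\sqrt\rho)$. If $d<1/3$, this bound is trivial.

For $d<1/4$ we have $\nu-1\le d/(1-d)^3\le d+6d^2$, so $g-1\le6d^2$. Thus, for all $d$,
$$1-g^{-2}\le16d^2.\tag{4.5}$$

*Construction.* Choose the edges so that $\|e_j\|^2=\omega^{2j}$ and $\langle e_i,e_j\rangle=-81\omega^{2j}$ for $i<j$. This is possible because the prescribed Gram matrix of the $e_j/\omega^j$ has absolute off-diagonal row sums below $1/2$. In particular, that matrix is at least $\frac12I$, and the $v_j$ span a simplex.

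Let $b$ be affine. Let $\psi$ be affine on the simplex and $+\infty$ outside it. Their values at the vertices are
$$b_{2i}=g^i,\quad b_{2i+1}=\nu g^i,\qquad\psi_{2i}=(2d-d^2)g^{2i},\quad\psi_{2i+1}=0.$$
The bounds on the values of $b$ are immediate, and $\|\nabla b\|^2\le2\sum_j(b_j-b_{j-1})^2\omega^{-2j}\le9\Omega^2$. Since $\nu\ge1+d$, the sequence $\psi_l+2b_l$ is smallest at $l=0$. This proves property 1.

*Estimates on an edge.* Fix $u\in[v_{j-1},v_j]$. Put $\theta=2\rho_jb(u)$, $\Phi_l=\psi_l+\theta b_l$ for all $l\ge0$, and $s=\Phi_{j-1}-\Phi_j$. We claim that $s$ lies in the stated interval and that
$$d^2\Phi_j\le5s,\qquad s\le9(\Phi_{j+2}-\Phi_j).\tag{4.6}$$
Increasing $j$ by $2$ scales these quantities by $g^2$, so it suffices to check $j=1,2$.

For $j=2$, we have $\theta\in[2g,2g(1+d)]$. Then $s\in[g^2d^2,3g^2d^2]$, $\Phi_2\le5g^2$ and $\Phi_4-\Phi_2\ge2g^2d^2$, as required.

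For $j=1$, we have $\theta\in[2\rho,2\rho\nu]$. Then $s\le1$ and
$$\tfrac12d^2\le s=\tfrac12d^2+(2\rho\nu-\theta)(\nu-1)\le\tfrac12d^2+2\rho(\nu-1)^2.$$
Also $\Phi_1\le2\rho\nu^2\le(2-\frac32d)(1+d)\le\frac52$, and $\Phi_3-\Phi_1\ge\Delta:=2\rho\nu(g-1)$. From $\nu-1=(g-1)(1+d)+d$ and $d^2\le g-1$, we get
$$\nu-1\le3(g-1)/d,\qquad(\nu-1)^2\le6\nu(g-1).$$
The first inequality gives $\Delta\ge d^2/6$, and the second gives $2\rho(\nu-1)^2\le6\Delta$. Hence $s\le9\Delta$, which proves (4.6).

*The subgradient.* For every $l$ we have $\Phi_l\le\Phi_{l+2}\le g^2\Phi_l$. Together with (4.5) and (4.6), this gives
$$\Phi_l-\Phi_j\ge s/9\quad(l>j),\qquad\Phi_l-\Phi_j\ge-80(j-1-l)\,s\quad(l\le j-2).$$
Put $\pi_l=\omega^{-2j}\langle e_j,v_l-v_j\rangle$. Then $\pi_l\ge-1/9$ for $l>j$, and $\pi_l=81(j-1-l)-1$ for $l<j$. Thus $\Phi_l+s\pi_l\ge\Phi_j$ for all $l$, with equality at $l=j-1$ and $l=j$.

The function $\psi+\theta b+s\omega^{-2j}\langle e_j,\cdot\rangle$ is therefore minimized on the whole edge, and in particular at $u$. This is property 2. ∎

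**Theorem 4.4 (Lower bound for general functions).** If $h\le1$, then $\mathcal A(\kappa)\ge c\,\kappa^{ch^2}$ for all $\kappa\ge1$. If $h\ge1$, then
$$\liminf_{\kappa\to\infty}\frac{\log\mathcal A(\kappa)}{\log\kappa}\ge1-\frac C{\log(1+h)}.$$

*Proof.* *Step 1: the local functions.* Take the objects of Lemma 4.3 and unit vectors $a_1,\dots,a_n\in\mathbb R^2$ with sum zero. For a large constant $C_2$, put
$$\delta=C_2^{-m},\qquad\sigma=\Big(\frac{\delta d}{\bar hg\Omega}\Big)^2,\qquad\mu_0=\delta\sigma d^2.$$
Let $\tilde\psi(u)=\min_v\{\sigma\psi(v)+\frac18\|u-v\|^2\}$. This Moreau envelope is nonnegative, convex and $\frac14$-smooth. It satisfies $\nabla\tilde\psi(u+4\sigma\xi)=\sigma\xi$ whenever $\xi\in\partial\psi(u)$.

For $x=(w,u)\in\mathbb R^2\times\mathbb R^m$, define
$$f_i^0(x)=\tfrac18\big\|w+\sqrt{8\sigma}\,b(u)a_i\big\|^2+\tilde\psi(u),\qquad f_i(x)=f_i^0(x)+\tfrac{\mu_0}2\|x\|^2.$$
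Since $8\sigma\|\nabla b\|^2\le1$ and $\mu_0\le\frac14$, Assumption 3.1 holds if $\kappa\ge1/\mu_0$.

Property 1 gives
$$\bar f(x)\ge\sigma(1+\psi(0))-72\sigma^2\Omega^2+\tfrac{\mu_0}2\|x\|^2,\qquad\bar f(0)\le\sigma(1+\psi(0)).$$
Consequently $0<\bar f(x^\star)\le2\sigma$ and $\|x^\star\|\le12\sqrt\delta$.

*Step 2: a reference path.* Stage $j$ uses $t=H$ if $j$ is odd and $t=1$ if $j$ is even. For $u\in[v_{j-1},v_j]$ and $\xi=\xi(u)$, put
$$z_i^l=\Big(-\sqrt{8\sigma}\,\big[(1-q^l)b(u)+4\sigma\langle\nabla b,\xi\rangle\big]a_i,\ \ u+4\sigma\xi\Big).$$
Then
$$\nabla f_i^0(z_i^l)=\Big(\tfrac14q^l\sqrt{8\sigma}\,b(u)a_i,\ \ 2\sigma q^lb(u)\nabla b+\sigma\xi\Big).$$
Define reference steps by $\hat x_i^0=(0,u)$ and $\hat x_i^{l+1}=\hat x_i^l-\alpha\nabla f_i^0(z_i^l)$. The first component of $\hat x_i^l$ is $-\sqrt{8\sigma}(1-q^l)b(u)a_i$. The mean of the $\hat x_i^t$ is $(0,u^+)$, where
$$u^+=u+\alpha t\sigma s(u)\,\omega^{-2j}e_j.$$
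Both $\|\xi\|$ and $b(u)\|\nabla b\|$ are $O(g^{(j+1)/2}\Omega)$. Hence, for $l\le t$,
$$\|\hat x_i^l-z_i^l\|=O\big(\bar h\sigma g^{(j+1)/2}\Omega\big).\tag{4.7}$$

Iterate $u\mapsto u^+$ from $v_{j-1}$, and end stage $j$ at the last point on the edge. That point is within $3h\sigma\Omega^2=O(\delta)$ of $v_j$. If the stage has $N_j$ iterations, its duration satisfies
$$\tau_j=\alpha tN_j\le\frac{2\omega^{2j}}{\sigma d^2g^{j-1}}.\tag{4.8}$$

*Step 3: the iterates follow the path.* First run the method on the $f_i^0$ from $(0,v_{j-1})$. Let $x_i^l$ be the local iterates in some iteration, and put $\Delta=\nabla f_i^0(x_i^l)-\nabla f_i^0(z_i^l)$. Cocoercivity gives $\langle\Delta,x_i^l-z_i^l\rangle\ge\|\Delta\|^2$. Since $\alpha\le1$,
$$\|x_i^{l+1}-\hat x_i^{l+1}\|^2-\|x_i^l-\hat x_i^l\|^2\le-\alpha\|\Delta\|^2+2\alpha\|\Delta\|\,\|\hat x_i^l-z_i^l\|\le\alpha\|\hat x_i^l-z_i^l\|^2.$$
Averaging does not increase the largest error. By (4.7) and (4.8), the squared error during the stage is $O(\bar h^2g^2\sigma\Omega^2/d^2)=O(\delta^2)$.

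All the maps are nonexpansive, so the errors of the stages add. Run from $0$, the $m$ stages end within $O(m\delta)$ of $(0,v_m)$, and all local iterates have norm $O(1)$.

Replacing $f_i^0$ by $f_i$ moves the endpoint by $O(\mu_0\sum_j\tau_j)=O(\delta)$. Starting from $x^\star$ moves it by at most $12\sqrt\delta$ more. For large $C_2$, the resulting point $x'$ is within $\omega^m/6$ of $(0,v_m)$. Therefore
$$\bar f(x')\ge\sigma\big(g^{m/2}-3\Omega\,\omega^m/6\big)^2=\tfrac14\sigma g^m\ge\tfrac18g^m\bar f(x^\star).$$

*Step 4: the exponent.* We have $1/\mu_0=\kappa_0(C_3g)^m$, where $\kappa_0=\bar h^2g^2/d^4$ and $C_3=C_2^3/\omega^2$. Apply Lemma 4.1 with the largest admissible even $m$. If there is none, or if $g^m\le8$, use $\mathcal A\ge1$. In all cases,
$$\mathcal A(\kappa)\ge\frac1{8g^2}\Big(\frac\kappa{\kappa_0}\Big)^{\log g/\log(C_3g)}.$$
If $h\le1$, then $1+(h/54)^2\le g\le3$ and $\kappa_0=O(h^{-4})$. The exponent is then at least $ch^2$, and $\kappa_0^{ch^2}=O(1)$, which gives the first claim. If $h\ge1$, then $g\ge\sqrt h/8$ by (4.1), which gives the second. ∎

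The four theorems determine how small the steplength must be for every schedule to be safe.

**Corollary 4.5 (Safe steplengths).** Let $\kappa\to\infty$, and let $h=\alpha LH\le1$ depend on $\kappa$.

1. $\mathcal A(\kappa)$ stays bounded if and only if $h=O(1/\sqrt{\log\kappa})$.
2. $\mathcal A_q(\kappa)$ stays bounded if $h\le c/\log\log\kappa$, and tends to infinity if $h\ge C/\log\log\kappa$.

*Proof.* Part 1 follows from Theorems 3.6 and 4.4. In part 2, for suitable constants, the first condition makes the exponent in Theorem 3.8 at most $1/\log\kappa$. The second makes the exponent in Theorem 4.2 at least $1/\sqrt{\log\kappa}$. ∎

## V. Final Remarks & Future Work

With a fixed steplength and asymptotically exact consensus, a bounded monotone schedule keeps the limiting objective error of NEAR-DGD below $h\Gamma$, whatever the condition number. This guarantee cannot be extended to all bounded schedules, even on quadratic problems with two agents and one or two gradient steps per iteration. The adaptive rules proposed as future work in [1] therefore cannot obtain it from a bound on $t_g(k)$ alone.

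Our constants are not optimized, the examples need very large condition numbers, and the excursions may be rare. We make no claim about their size in applications. Averaging the iterates removes the effect: by (3.2) and convexity, the average of the $\bar x_{k+1}$ with weights $t_g(k)$ has limiting objective error at most $h\Gamma$ for every schedule.

We have not determined the best constants in the exponents $\exp(-\Theta(1/h))$ and $\Theta(h^2)$. It also remains open whether the quadratic exponent tends to $1$ as $h\to\infty$.
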